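# ASTRAL-multi Is Statistically Consistent, and ASTRAL-one Is Not, Under a Wright–Fisher Model of Gene Duplication and Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees for quartet-based species tree inference from multi-copy genes rest on models in which no duplication or loss stays polymorphic through a speciation. Such polymorphism, called copy number hemiplasy, arises naturally under genetic drift. We study a neutral Wright–Fisher process in which duplications and losses occur in single individuals and then drift. Duplicates may be unlinked, or they may form linked clusters of any size in which all pairs of loci recombine at the same rate. We prove that exact ASTRAL-multi, given true gene trees, is statistically consistent for all parameters of this process. Our lower bound on its quartet signal does not depend on the duplication or recombination rates. In contrast, for every positive population-scaled duplication rate and every loss rate, we find a four-species tree on which ASTRAL-one converges to the wrong topology in all sufficiently large populations. Finally, for general neutral models, ASTRAL-multi is consistent whenever a certain variance ratio is at most 3, and this constant is sharp.

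## 1 Introduction

Gene trees differ from the species tree because of incomplete lineage sorting, gene duplication and gene loss. A basic requirement on an inference method is therefore *statistical consistency*: its output should converge to the species tree as gene trees accumulate. ASTRAL [12] meets this requirement under the multispecies coalescent. The reason is a formula of Allman, Degnan and Rhodes [1]. If a species quartet has an internal path of length $f$ in coalescent units, then the matching gene quartet is more probable than either alternative by $1-e^{-f}$.

ASTRAL has two standard extensions to multi-copy genes [14, 16]. *ASTRAL-one* keeps one random copy per species, while *ASTRAL-multi* counts the quartets formed by all copies. Legried et al. [7] proved both consistent under duplication and loss without lineage sorting. Markin and Eulenstein [11] then treated ASTRAL-one under the duplication-loss-coalescence (DLCoal) model of Rasmussen and Kellis [15]. Hill, Legried and Roch [6] added ASTRAL-multi and sample complexity bounds.

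DLCoal simplifies the underlying population process in two ways. It treats all loci as unlinked, and it excludes *copy number hemiplasy*, that is, a duplication or loss that is still polymorphic when a species splits. Li et al. introduced the multilocus multispecies coalescent to lift these restrictions [10]. They later compared both models with a Wright–Fisher process with duplication and loss [9]. They found that hemiplasy can be frequent, and that simulations without it may overstate the accuracy of ASTRAL. To our knowledge, the consistency of neither extension of ASTRAL has been decided for the population process itself.

In this work we decide both questions for a version of that process which also allows tandem duplicates.

- **ASTRAL-multi is consistent** (Theorems 1 and 2). Population sizes and rates may change in every generation. The expected lead of the correct quartet is at least $1-e^{-f}$ times a survival factor, whatever the duplication and recombination rates are.
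- **ASTRAL-one is inconsistent** (Theorem 3). This happens with unlinked loci, constant rates and a constant population size. It also happens on a clock-like tree with two founder events. The error does not vanish as the population grows.
- **A sharp condition covers other neutral processes** (Theorem 4). Suppose only that all copies have the same expected number of offspring. Then ASTRAL-multi favors the correct quartet on every balanced set of four species. On caterpillars it does so if a variance ratio is at most 3, and no larger constant suffices.

Thus the conclusion of [11], that a randomly chosen quartet favors the species tree, does not carry over to the population process. The corresponding statement for the sum over all quartets does.

The arguments in [6, 7, 11] use the exchangeability of the loci present at a speciation. Under hemiplasy these loci have different frequencies and are not exchangeable. We use instead an identity that holds on every fixed binary tree, and then follow three statistics forward through the generations. The identity plays the role of the Cauchy–Schwarz step in [7, 11]. It is a tree version of Lehmann's two-sample identity [8]. Related rank statistics [2] were recently connected with quartets by Grünewald and Huang [5] and by Pachter [13], and we claim no novelty for that connection.

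Our results concern true gene trees and exact optimization of the ASTRAL score. They are proved for finite populations, not for the coalescent model of [10]. General genetic maps on clusters of more than three loci remain open.

## 2 Preliminaries

All trees are finite, and a tree is *binary* if its degrees are at most three. To *resolve* a tree, replace each vertex of degree $k>3$, independently, by a uniformly random binary tree on its $k$ neighbors.

**Quartets.** Let $u,v,w,z$ be vertices of a tree, not necessarily distinct. Put $[uv|wz]=1$ if some edge separates $\{u,v\}$ from $\{w,z\}$, and $[uv|wz]=0$ otherwise. At most one of $[uv|wz]$, $[uw|vz]$, $[uz|vw]$ equals 1. For leaves of a binary tree exactly one does, unless three of the leaves coincide, in which case none does.

### 2.1 Wright–Fisher duplication-loss (WFDL) model

**Species tree.** The species tree $S$ is rooted and binary and has a root edge. Each edge is a nonempty sequence of generations. A vertex is identified with the last generation of the edge above it, which is the parent generation for both edges below. Generation $t$ has $N_t\ge2$ haploid individuals and parameters $\rho_t,\alpha_t,\beta_t\in[0,1]$ and $s_t\in(0,1]$.

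**Populations.** An individual has at most one gene copy at each locus. Loci are grouped into *clusters*, and different clusters are unlinked. In the first generation of the root edge, each individual has a single copy, at the *original locus*. These copies are the leaves of an arbitrary fixed rooted tree. Every later generation $t$ is formed in five steps, each using fresh randomness.

1. *Reproduction.* Each individual, independently for each cluster, picks a uniformly random parent and inherits its copies in that cluster.
2. *Recombination.* The contents of each locus are randomly permuted among the individuals. Two copies at different loci of one cluster end up in the same individual with probability $1-\rho_t+\rho_t/N_t$ if they were together before, and with probability $\rho_t/N_t$ otherwise.
3. *Loss.* Each copy is independently retained with probability $s_t$.
4. *Tandem duplication.* Each copy, independently with probability $\alpha_t$, places a duplicate in the same individual, at a new locus of the same cluster.
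5. *Dispersed duplication.* Each copy, independently with probability $\beta_t$, places a duplicate in the same individual, at a new locus that forms a new cluster.

For an example of step 2 with $N_t$ even, pair the individuals at random and let partners swap each locus independently with probability $y$. This gives $\rho_t=2y(1-y)N_t/(N_t-1)$. Complete linkage is the case $\rho_t=0$. If all $\alpha_t$ vanish, then all loci are unlinked.

**Gene tree.** All copies together form a rooted *genealogy*. An inherited copy is a child of the parent's copy, and a duplicating copy is replaced by two children. We write $U_t$ for the set of copies at the end of generation $t$.

From each extant species $A$ we sample one genome $X_A$, generated from the last generation as in step 1. The gene tree is the unrooted topology of the resolved genealogy, restricted to the sampled copies. Its leaves are labeled by species only.

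### 2.2 ASTRAL-one and ASTRAL-multi

Let $n(AB|CD)$ be the number of tuples $(a,b,c,d)\in X_A\times X_B\times X_C\times X_D$ for which the gene tree displays $ab|cd$. ASTRAL-multi returns an unrooted binary tree that maximizes the sum of $n(AB|CD)$ over its quartets $AB|CD$ and over the input gene trees. Sets of four copies with a repeated species add the same amount to every candidate, so we ignore them.

ASTRAL-one uses the same score after restricting each gene tree to one uniformly random copy from each species present.

## 3 Quartet counts on a fixed tree

Define
$$h(u,v;w,z)=[uv|wz]-\tfrac12[uw|vz]-\tfrac12[uz|vw].$$
This function is at most 1. It is symmetric within each pair and under exchange of the pairs. The following properties are immediate from the definition.

- **(H1)** Its sum over the three cyclic shifts of $u,v,w$ is zero. Hence $\sum_{u,v,w\in U}h(u,v;w,z)=0$ for every set $U$.
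- **(H2)** In a rooted tree, moving an argument to its parent does not change $h$, provided no other argument lies at or below it.
- **(H3)** The value $h(u,u;w,z)$ is 0 if $u$ lies on the path from $w$ to $z$, and is 1 otherwise. If $u$ is a leaf and $v,z\ne u$, then $h(u,v;u,z)=-\frac12$.
- **(H4)** Resolving a tree preserves the expectation of $h$ on leaves. Four distinct leaves display $uv|wz$ after resolution with probability $\frac13+\frac23h(u,v;w,z)$.

For probability measures $p,q$ on the vertices, put
$$H(q,p)=\sum_{u,v,w,z}q(u)q(v)p(w)p(z)\,h(u,v;w,z).$$
For distinct leaves $u,v$, let $\mathcal B(u,v)$ be the partition of the other leaves according to the vertex at which they attach to the path from $u$ to $v$.

**Lemma 1.** *If $p$ and $q$ are supported on disjoint sets of leaves of a binary tree, then*
$$H(q,p)=\sum_uq(u)^3+\frac32\sum_{u\ne v}q(u)q(v)\sum_{K\in\mathcal B(u,v)}\bigl(p(K)-q(K)\bigr)^2 .$$

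*Proof.* Write $m_j=\sum_uq(u)^j$, and define a symmetric bilinear form by
$$\langle f,g\rangle=\sum_{u,v,w,z}q(u)q(v)f(w)g(z)\,[uv|wz].$$
If $u,v,w$ are independent with law $q$, the three pairings are equally likely. Exactly one of them holds unless three arguments coincide. Therefore
$$\langle q,p\rangle=\tfrac13(1-m_3),\qquad \langle q,q\rangle=\tfrac13(1-4m_3+3m_4).$$
Expanding $\langle p-q,p-q\rangle$ now gives
$$\langle p,p\rangle=\tfrac13+\tfrac23m_3-m_4+\langle p-q,p-q\rangle .$$

In the last term, a pair $u=v$ contributes $q(u)^4$, because the leaves other than $u$ have $(p-q)$-mass $q(u)$. These contributions cancel $-m_4$. For $u\ne v$, we have $[uv|wz]=1$ exactly when $w$ and $z$ lie in one block of $\mathcal B(u,v)$. Finally, $H(q,p)=\frac32\langle p,p\rangle-\frac12$, since the supports are disjoint. ∎

**Corollary 1.** *Let $p,q$ be probability measures on the vertices of any tree. Then $H(q,p)\ge0$. Moreover:*

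*(i) If $q$ is uniform on $n$ leaves that have $p$-mass zero, then $H(q,p)\ge1/n^2$.*

*(ii) If one side $K$ of an edge has $p(K)-q(K)=\delta>0$, then $H(q,p)\ge\delta^4/8$.*

*Proof.* Attach $k$ new leaves to each vertex in the support of $p$, and spread its mass evenly over them. Except in (i), do the same for $q$ with separate leaves. The value of $h$ changes only when two arguments are the same new leaf, so $H$ changes by $O(1/k)$. Resolve the tree and use (H4). Letting $k\to\infty$, we see that it suffices to work in the setting of Lemma 1. Nonnegativity and (i) follow at once.

For (ii), root the other side $K'$ at the given edge, and let $m=q(K')=p(K')+\delta$. Call a pair $u,v\in K'$ *wide* if the smallest clade $L$ containing it has $q(L)\ge m-\delta/2$. Every other pair lies in a maximal clade of mass less than $m-\delta/2$, and these clades are disjoint. So the wide pairs have total weight at least $m^2-m(m-\delta/2)\ge\delta^2/2$.

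If $u\ne v$ is wide, the complement of $L$ is a block of $\mathcal B(u,v)$ with $(p-q)$-mass $q(L)-p(L)\ge\delta/2$. If $u=v$ is wide, then $q(u)\ge\delta/2$. In both cases the pair contributes at least $q(u)q(v)\delta^2/4$ in Lemma 1. ∎

## 4 Consistency of ASTRAL-multi

**Theorem 1.** *Let gene trees evolve independently within $S$ under the WFDL model. Almost surely, ASTRAL-multi returns the unrooted topology of $S$ once the number of gene trees is large enough. This remains true if each family draws its parameters $(\rho_t,s_t,\alpha_t,\beta_t)_t$ independently from an arbitrary common distribution.*

For fixed $S$ and fixed population sizes, the quartet counts are bounded. By the strong law of large numbers, Theorem 1 therefore follows from the next result. For a species $A$, let $s_A$ be the probability that a single lineage from the first generation to $A$ suffers no loss, that is, the product of the $s_t$ along the way.

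**Theorem 2.** *Suppose that $S$ displays $AB|CD$. Let $f=\sum_t1/N_t$, summed over the generations of the edges that separate $\{A,B\}$ from $\{C,D\}$. Under the WFDL model,*
$$E\,n(AC|BD)=E\,n(AD|BC)$$
*and*
$$E\,n(AB|CD)-E\,n(AC|BD)\ \ge\ (1-e^{-f})\,s_As_Bs_Cs_D .$$

The bound stays away from zero in the usual scaling, where population sizes and edge lengths are of order $N$ and loss probabilities are of order $1/N$.

Restricting $S$ to four species gives another WFDL model. So we assume that $S$ is either the balanced tree $((A,B),(C,D))$ or the caterpillar $(((A,B),C),D)$. We write $r$ for its root vertex, and $t_{AB}$, $t_{CD}$, $t_{ABC}$ for least common ancestors.

### 4.1 Reduction to the original locus

Let
$$\Delta=E\sum_{a\in X_A,\ b\in X_B,\ c\in X_C,\ d\in X_D}h(a,b;c,d).$$
For a generation $t$ ancestral to $A$, let $g(t,A)$ be the product of the factors $s(1+\alpha)(1+\beta)$ over the later generations leading to $A$. Given the past, every copy in $U_t$ has $g(t,A)/N_t$ expected descendants in $X_A$.

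**Lemma 2.** *We have $E\,n(AC|BD)=E\,n(AD|BC)=E\,n(AB|CD)-\Delta$. Moreover, with $t=t_{AB}$,*
$$\Delta=\frac{g(t,A)\,g(t,B)}{N_t^2}\;E\sum_{u,v\in U_t}\ \sum_{c\in X_C,\ d\in X_D}h(u,v;c,d).\tag{1}$$

*Proof.* Condition on everything except the two edges below $t$, which are then independent. By (H2), we may replace $a$ and $b$ by their ancestors $u,v\in U_t$, in any of the three pairings. Every ordered pair $(u,v)$ occurs $g(t,A)g(t,B)/N_t^2$ times in expectation. This proves (1).

The symmetry between $u$ and $v$, together with (H4), shows that the two discordant counts have equal means. By (H4) again, $\Delta$ is $E\,n(AB|CD)$ minus the average of those two means. ∎

The copies at the original locus form a WFDL process of their own, with $\alpha_t=\beta_t=0$. We mark the quantities of this subfamily by a superscript $\circ$. Note that $g\ge g^\circ$.

**Lemma 3.** $\Delta^\circ\ge(1-e^{-f})s_As_Bs_Cs_D$.

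*Proof.* Trace back the lineages of the four sampled individuals at the original locus, whether or not they carry a copy. Let $I$ be the event that two of them meet in a generation counted by $f$. Then $P[I]=1-\prod_t(1-1/N_t)\ge1-e^{-f}$. Given the lineages, all four copies exist with probability at least $s_As_Bs_Cs_D$. If they exist and $I$ occurs, then $h=1$.

Outside $I$, the lineages from $A$, $B$ and $C$ enter $t_{ABC}$ by independent uniform choices of parents. Losses below that generation are independent of those choices. So the three lineages are exchangeable, also given that all four copies exist. By (H1) and (H2), the complement of $I$ contributes zero. ∎

It remains to prove that $\Delta\ge\Delta^\circ$. In words, *paralogs never reduce the expected lead of the correct quartet*.

### 4.2 One generation

Consider a population of size $N$ with copy set $U$, after any of the five steps. For $u,v$ in the same cluster, put
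$$V(u,v)=\frac{\mathbf 1[u,v\text{ are in the same individual}]}{N}-\frac1{N^2},$$
and put $V(u,v)=0$ otherwise. Let $O$ be an auxiliary offspring genome, generated as in step 1 and attached to the genealogy as new leaves. It inherits both $u$ and $v$ with probability $V(u,v)+N^{-2}$. Define
$$\Phi(w,z)=\frac1{N^2}\sum_{u,v\in U}h(u,v;w,z),\qquad \gamma(w,z)=\sum_{u,v\in U}V(u,v)\,h(u,v;w,z),$$
$$\Psi(w,z)=E_O\sum_{u,v\in O}h(u,v;w,z).$$
By (H2) and (H3),
$$\Psi(w,z)=\Phi(w,z)+\gamma(w,z)+\tfrac1N\,\#\{u\in U:\ u\text{ is on the path from }w\text{ to }z\}.\tag{2}$$
We also need two averages over a third copy from the same population:
$$\theta(z)=\frac1N\sum_{w\in U}\gamma(w,z),\qquad \Theta(z)=\frac1N\sum_{w\in U}\Psi(w,z).$$
The corresponding average of $\Phi$ vanishes by (H1).

Now fix a generation under construction. Call a copy *external* if it belongs neither to this generation nor to a generation or sample below it. Conditioning on the external part of the process does not affect the laws of the five steps. Let $W$ and $Z$ be external sets, each of them a sample or a set $U_t$. When we omit the arguments of a statistic, we mean its sum over $w\in W$ and $z\in Z$, or over $z\in Z$ alone for $\theta$ and $\Theta$.

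No external copy descends from a current one. So at the end of the generation, (2) gives
$$\Psi=\Phi+\gamma,\qquad \Theta=\theta+|U||Z|/N^2.\tag{3}$$

Call a statistic $F$ **dominant** if $EF\ge EF^\circ\ge0$. Here $F^\circ$ is computed with all sets, including $W$ and $Z$, restricted to the original locus. Linear combinations of dominant statistics with nonnegative constant coefficients are dominant.

In the next two lemmas, a prime denotes the value after a step, and $E'$ denotes expectation over that step.

**Lemma 4.** *For reproduction into a population of size $N'$,*
$$E'\Phi'=\Bigl(1-\frac1{N'}\Bigr)\Phi+\frac{\Psi}{N'},\qquad E'\gamma'=\Bigl(1-\frac1{N'}\Bigr)(\Psi-\Phi),\qquad E'\theta'=\Bigl(1-\frac1{N'}\Bigr)\Theta .$$
*The same identities hold for the subfamily.*

*Proof.* The new genomes $O_1,\dots,O_{N'}$ are independent and distributed as $O$. The mean of $\sum_{u\in O_i,v\in O_j}h(u,v;w,z)$ is $\Psi(w,z)$ if $i=j$. By (H2), it is $\Phi(w,z)$ if $i\ne j$. This gives the first identity.

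Next, $\Phi'(w,z)+\gamma'(w,z)$ is the mean of $\sum_{u,v\in O^*}h(u,v;w,z)$, where $O^*$ collects the copies of one random new individual in each cluster. Relabeling the individuals separately in each cluster preserves the law of the new population. We may therefore take $O^*=O_1$. Hence $E'(\Phi'+\gamma')=\Psi$, which gives the second identity.

Since the average of $\Phi'(w,z)$ over $w\in U'$ is zero, the same argument gives
$$E'\theta'(z)=\frac1{N'}\sum_{j=1}^{N'}E'\sum_{u,v\in O_1,\ w\in O_j}h(u,v;w,z).$$
The term $j=1$ vanishes by (H1). Every other term equals $\Theta(z)$ by (H2). ∎

**Lemma 5.** *If any one of $\Phi$, $\gamma$, $\theta$ is dominant after reproduction, then it is dominant at the end of the generation.*

*Proof.* We check steps 2–5. Throughout, the current copies are leaves of the genealogy built so far.

*Recombination.* This step does not change $\Phi$. Let $V_0$ agree with $V$ on pairs at the same locus and vanish elsewhere. Then $E'V'=(1-\rho)V+\rho V_0$. It therefore suffices to show that $\gamma$ and $\theta$ become dominant when $V$ is replaced by $V_0$.

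Fix $w$, $z$ and a locus $\ell$, where $z$ is external and $w$ is external or in $U$. Let $k\le N$ be the number of copies at $\ell$ other than $w$. By (H3), each of these has $h(u,u;w,z)=1$, and every pair containing $w$ has $h\le0$. Hence
$$\sum_{u,v\text{ at }\ell}V_0(u,v)\,h(u,v;w,z)\ \ge\ \frac kN-\frac{k^2}{N^2}\ \ge\ 0 .$$
The subfamily statistic consists of some of these nonnegative terms, so dominance follows.

*Loss and tandem duplication.* In either step, each copy $u$ is replaced by $k_u$ copies in the same individual and cluster. The $k_u$ are independent, with a common mean $\kappa$ and variance $\sigma^2$. Two new copies have the same value of $V$ as their predecessors.

The value of $h$ is also that of the predecessors, unless three arguments have the same predecessor $u$. Those triples have constant weight $V(u,u)$ and contribute zero by (H1), as does $h(u,u;u,z)$. If exactly two of $u,v,w$ coincide, then $E'[k_uk_vk_w]=\kappa^3+\kappa\sigma^2$. Using (H3), we get
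$$E'\Phi'(w,z)=\kappa^2\Phi(w,z)+\sigma^2|U|/N^2,$$
$$E'\gamma'(w,z)=\kappa^2\gamma(w,z)+\sigma^2\sum_{u\in U}V(u,u),$$
$$E'\theta'(z)=\kappa^3\theta(z)+\frac{\kappa\sigma^2}{N}\sum_{u\ne v}\bigl(V(u,u)-V(u,v)\bigr).$$
All added terms are nonnegative, because $V(u,v)\le V(u,u)$.

For loss, the subfamily obeys the same identities with a subset of the added terms. For tandem duplication, $\kappa\ge1$ and the subfamily statistics do not change. Dominance is preserved in both cases.

*Dispersed duplication.* The subfamily statistics again do not change, and the identity for $\Phi$ holds with $\kappa=1+\beta$. The old clusters keep their values of $V$. Each new cluster adds one diagonal entry, on which $h\ge0$. Hence $\gamma'\ge\gamma$.

In $\theta'$, the third argument may also be a new duplicate $\tilde w$ of a copy $w$. For $u,v$ in old clusters we have $h(u,v;\tilde w,z)=h(u,v;w,z)$, except that the value rises from 0 to 1 when $u=v=w$. Since $V(w,w)\ge0$, this gives $E'\theta'\ge(1+\beta)\theta$. ∎

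The fixed-tree bound enters through the following lemma.

**Lemma 6.** *Let $W=U_t$ for some generation $t$. For the population at the end of any generation, $\sum_{w,z\in W}\Psi(w,z)$ is dominant.*

*Proof.* Apply Corollary 1(i) to the uniform measures on $O$ and $W$, when both are nonempty. In all cases we obtain
$$\sum_{u,v\in O}\ \sum_{w,z\in W}h(u,v;w,z)\ \ge\ \mathbf 1[O\ne\emptyset]\,|W|^2 .$$
Since $|O^\circ|\le1$, the corresponding sum for the subfamily equals $\mathbf 1[O^\circ\ne\emptyset]\,|W^\circ|^2$. ∎

### 4.3 $S$ is balanced

For generations $t$ on the path from $r$ to $t_{AB}$, and $t'$ on the path from $r$ to $t_{CD}$, define
$$F(t,t')=\frac1{N_t^2N_{t'}^2}\sum_{u,v\in U_t}\ \sum_{w,z\in U_{t'}}h(u,v;w,z).$$
By (H1), $F(r,r)=F^\circ(r,r)=0$, so this statistic is dominant.

Advance $t$ from $r$ to $t_{AB}$, with $W=Z=U_r$. Lemmas 4 and 6 show that reproduction preserves dominance, and Lemma 5 covers the other steps. Thus $F(t_{AB},r)$ is dominant. Now exchange the two pairs of arguments and advance $t'$, with $W=Z=U_{t_{AB}}$. It follows that $F(t_{AB},t_{CD})$ is dominant.

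Applying the argument for (1) to both cherries gives
$$\Delta=g(t_{AB},A)\,g(t_{AB},B)\,g(t_{CD},C)\,g(t_{CD},D)\;E\,F(t_{AB},t_{CD}).$$
Since $g\ge g^\circ$, we conclude that $\Delta\ge\Delta^\circ$.

### 4.4 $S$ is a caterpillar

Take $Z=X_D$ throughout.

*From $r$ to $t_{ABC}$.* At generation $r$, use (H2) to move each copy of $X_D$ to its ancestor in $U_r$. This gives
$$E\Theta=\frac{g(r,D)}{N_r^2}\,E\sum_{w,z\in U_r}\Psi(w,z).$$
So $\Theta$ is dominant by Lemma 6. By Lemmas 4 and 5, $\theta$ is dominant at the end of the next generation toward $t_{ABC}$. By (3), so is $\Theta$. Induction shows that $\Theta$ is dominant at $t_{ABC}$.

*From $t_{ABC}$ to $t_{AB}$.* Take $W=X_C$. At generation $t_{ABC}$, move each copy of $X_C$ to its ancestor. We get
$$E\Phi=0,\qquad E\Psi=g(t_{ABC},C)\,E\Theta,$$
and likewise for the subfamily. Thus $\Phi$ and $\Psi-\Phi$ are both dominant at $t_{ABC}$.

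The first identity of Lemma 4 can be written as $E'\Phi'=\Phi+(\Psi-\Phi)/N'$. So Lemmas 4 and 5 make $\Phi$ and $\gamma$ dominant at the end of the next generation toward $t_{AB}$. There $\gamma=\Psi-\Phi$ by (3), and the argument repeats.

Hence $\Phi$ is dominant at $t_{AB}$, and (1) gives $\Delta\ge\Delta^\circ$. Together with Lemmas 2 and 3, this proves Theorem 2, and with it Theorem 1. ∎

## 5 Inconsistency of ASTRAL-one

Every ancestral copy has the same expected number of sampled descendants. It need not have the same chance of being ancestral to a *randomly picked* copy. That chance depends on the frequency of its locus and on the branch below. Two species with similar branches therefore pick similar ancestors. The result resembles long-branch attraction [4], although the gene trees are known exactly.

Fix $\lambda>0$ and $\mu\ge0$, and set $\alpha_t=0$, $\beta_t=\lambda/N$ and $s_t=1-\mu/N$ in every generation. Let $S=((A,B),(C,D))$. Its root edge has $\lceil\tau N\rceil$ generations, its two internal edges have $\lceil\varepsilon N\rceil$ each, and the edges to $A$ and $C$ have $\lceil TN\rceil$ each. We consider two settings.

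- **(a) Constant population size.** The edges to $B$ and $D$ have $\lceil\varepsilon N\rceil$ generations, and every generation has size $N$.
- **(b) Clock with founder events.** The edges to $B$ and $D$ have $\lceil TN\rceil$ generations. The first generation of each has size 2, and all other generations have size $N$.

**Theorem 3.** *For all $\lambda>0$ and $\mu\ge0$ there are $\tau,T,\varepsilon,\eta>0$ such that, in both settings and for all large $N$, the copies picked by ASTRAL-one satisfy*
$$P[ac|bd]\ \ge\ \max\{P[ab|cd],\,P[ad|bc]\}+\eta .$$
*Each event here includes the existence of all four copies. Consequently, ASTRAL-one converges almost surely to the wrong tree $AC|BD$.*

We take $\tau,T,\varepsilon\le1$, and $N$ large in terms of them. The constants in $O(\cdot)$ depend only on $\lambda$ and $\mu$.

The *frequency* of a locus is the fraction of individuals that carry a copy there. Let $M$ be the sum of all frequencies. Over one generation, of size $N'$,
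$$E[M'\mid\text{past}]=(1+O(1/N))M,\qquad \operatorname{Var}[M'\mid\text{past}]\le 2M/N'.\tag{4}$$
Given the frequencies, a sampled genome carries the loci independently. So the sample sizes have second moments $O(1)$ whenever the process starts with $M\le2$. Also, a copy in a generation of size $N$ has $O(1/N)$ expected sampled descendants.

### 5.1 The bias of a random copy

**Lemma 7.** *Start with two loci, of frequencies $1$ and $x$. Run $TN+O(1)$ generations of size $N$, sample a genome, and pick one of its copies uniformly. Then*
$$P[\text{the pick exists and descends from the second locus}]=\frac x2+\frac{\lambda T}{3}x(1-x)+O(T^{3/2}),$$
$$P[\text{the pick exists}]=1-\mu T(1-x)+O(T^{3/2}).$$

*Proof.* Number the two loci 0 and 1. Their final frequencies $\xi_0,\xi_1$ are independent, with means $s$ and $sx$, where $s=1-\mu T+O(T^2)$. Both $E(\xi_0-1)^2$ and $E(\xi_1-x)^2$ are $O(T)$.

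Let $Y_j$ be the total frequency of the new loci descending from locus $j$, and let $Y=Y_0+Y_1$. At the end,
$$EY_0=\lambda T+O(T^2),\qquad EY_1=\lambda Tx+O(T^2).$$
In each generation, the two old loci found a binomial number of new ones, with mean at most $2\lambda$. Together with (4), this gives
$$E{Y'}^2\le(1+O(1/N))\,EY^2+O(EY/N+1/N^2).$$
Hence $EY^2=O(T^2)$ at the end.

If the new loci are ignored, the two probabilities in the lemma are $sx(1-s/2)=x/2+O(T^2)$ and $1-(1-s)(1-sx)=1-\mu T(1-x)+O(T^2)$.

Given the frequencies, the sample contains two or more new loci with probability at most $Y^2$. It contains exactly one, descending from locus $j$, with probability $Y_j+O(Y^2)$. Such a copy changes each of the two conditional probabilities by a fixed polynomial in $(\xi_0,\xi_1)$. By Cauchy–Schwarz, evaluating these polynomials at $(1,x)$ costs $O(T^{3/2})$ in expectation.

At $(1,x)$ the probability of existence does not change. The first probability changes by $-x/6$ if $j=0$, and by $(1-x)/2+x/6$ if $j=1$. The total correction is
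$$\lambda T\Bigl(-\frac x6+\frac{x(1-x)}2+\frac{x^2}6\Bigr)=\frac{\lambda T}3x(1-x).\qquad∎$$

### 5.2 A polymorphic duplicate at the root

For $0<\zeta<1/4$, call the population at $r$ *$\zeta$-good* if the following hold: the original locus has frequency at least $1-\zeta$, a second locus has frequency in $[1/4,3/4]$, and the remaining loci have total frequency at most $\zeta$.

We use the standard diffusion limit [3, Chapter 10, Theorem 1.1]. If the initial frequencies converge, the frequency process of one locus, with time measured in units of $N$ generations, converges weakly to the diffusion with generator $\frac12x(1-x)\partial_x^2-\mu x\,\partial_x$. This diffusion is nondegenerate on $(0,1)$. So from any interior point, it lies in $(1/4,3/4)$ at any given positive time with positive probability.

**Lemma 8.** *For every $\zeta$ there are $\tau,c_0>0$ such that the population at $r$ is $\zeta$-good with probability at least $c_0$ for all large $N$.*

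*Proof.* First fix any $\tau$, and follow a locus founded by one copy. Let $\xi$ be its frequency after $\lfloor\tau N/4\rfloor$ generations.

The mean of $\xi^2(1-\xi)$ is the probability that, of three independently drawn individuals, exactly the first two are carriers. With probability bounded below in $N$, the first two lineages meet in this period, avoid the third, and suffer no loss. Their ancestor is then the founder with probability $1/N$. Hence $E[\xi^2(1-\xi)]\ge2\chi/N$ for some $\chi=\chi(\tau)>0$. Since
$$E\xi\le1/N\qquad\text{and}\qquad\xi^2(1-\xi)\le\chi\xi+\mathbf 1[\chi\le\xi\le1-\chi],$$
we get $P[\chi\le\xi\le1-\chi]\ge\chi/N$.

Now apply the diffusion limit, using compactness of the ranges of starting points and times. We obtain $c_1=c_1(\tau)>0$ such that, for every $k\in[\tau N/2,3\tau N/4]$, the locus has frequency in $[1/4,3/4]$ at age $k$ with probability at least $c_1/N$.

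For such a $k$, consider individual $i$ of the generation $k$ steps before $r$. Let $I_{i,k}$ be the event that it retains a copy at the original locus, that this copy duplicates, and that the new locus has frequency in $[1/4,3/4]$ at $r$. For small $\tau$, the first requirement has probability at least $1/2$. So $P[I_{i,k}]\ge\lambda c_1/(2N^2)$.

The event $I_{i,k}$ depends on the history of the original locus only through that first requirement. Given $I_{i,k}$, the original locus therefore has expected frequency $1-O(\tau)$ at $r$. Given also the histories of both loci, they found $O(\tau N)$ further loci in expectation. Each of these contributes $O(1/N)$ to the expected total frequency at $r$, counting its descendant loci.

By Markov's inequality, if $\tau$ is small in terms of $\zeta$, the population is $\zeta$-good with conditional probability at least $1/2$. In a $\zeta$-good population at most one event $I_{i,k}$ occurs, because $\zeta<1/4$. Summing over at least $\tau N^2/5$ pairs $(i,k)$ gives $c_0=\lambda c_1\tau/20$. ∎

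### 5.3 Removing the short edges

The *star model* is obtained by deleting all generations on the edges of length $\lceil\varepsilon N\rceil$. In it, the four samples are independent given the history up to $r$.

**Lemma 9.** *Each quartet probability in Theorem 3 differs from its value in the star model by $O(\varepsilon+1/N)$.*

*Proof.* Delete the generations one at a time. Suppose we delete $t$, whose parent is $t^-$. Both have size $N$. We couple the two models so that, except with probability $O(1/N)$, every sample below $t$ has the same ancestors in $t^-$, counted with multiplicity.

Fix a locus with frequency $x$ in $t^-$. Run the process below $t$ in advance, as if all $N$ individuals of $t$ carried this locus. The true process is recovered by discarding the descendants of the non-carriers. Call an individual of $t$ *active* if it has a sampled descendant in this run. Their number $R$ satisfies $ER^2=O(1)$, by (4).

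When $t$ is deleted, we may attach the same run to $t^-$ by a uniformly random bijection. The active individuals are then sent to a uniform sample $J_1,\dots,J_R$ drawn without replacement. When $t$ is present, they choose parents with replacement. To couple the two, give the $i$th active individual the parent $J_i$ with probability $1-(i-1)/N$, and otherwise a uniform element of $\{J_1,\dots,J_{i-1}\}$.

A discrepancy matters only if one of the two individuals involved is a carrier. Given $R$, this has probability at most $R^2x/N$. A loss in generation $t$ affects an active carrier with probability at most $Rx\mu/N$. Summing over the loci of $t^-$ gives $O(M/N)$. A locus founded in generation $t$ leaves a sampled descendant with probability $O(M/N)$ as well. Since $EM=O(1)$, the coupling has the required property.

There are $O(\varepsilon N)$ deletions. So the ancestors in $U_r$ of the four picks can be made to agree, except with probability $O(\varepsilon)$. In the star model, two of these ancestors coincide with probability $O(E|U_r|/N^2)=O(1/N)$. When they are distinct, the law of the quartet is determined by the genealogy above $r$, which is the same in both models. ∎

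### 5.4 Proof of Theorem 3

Work in the star model, and condition on the history up to $r$. For $u\in U_r$, let $p(u)$ be the probability that the pick from $A$ exists and descends from $u$. Define $q(u)$ in the same way for $B$. Species $C$ also has measure $p$, and species $D$ has measure $q$. Write $|p|,|q|$ for the total masses and $\hat p,\hat q$ for the normalized measures.

Exchanging $a$ and $c$ shows that $P[ab|cd]=P[ad|bc]$. By (H2) and (H4),
$$P[ac|bd]-P[ab|cd]=E\bigl[\,|p|^2|q|^2H(\hat q,\hat p)\,\bigr],\tag{5}$$
where an empty population contributes zero. By Corollary 1, the integrand is never negative.

Suppose first that the root population has just two loci, of frequencies $1$ and $x\in[1/4,3/4]$. Let $K$ be the set of copies at the second locus. Lemma 7 gives $p(K)$ and $|p|$.

In setting (a), $q(K)=x/2$ and $|q|=1$. In setting (b), the two founders have frequency $x'$, with $Ex'=x$ and $E[x'(1-x')]=x(1-x)/2$. A duplication or loss among them has probability $O(1/N)$. Averaging Lemma 7 over $x'$ gives
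$$q(K)=\frac x2+\frac{\lambda T}6x(1-x)+O(T^{3/2}),\qquad |q|=|p|+O(T^{3/2}).$$
In both settings, then, $\hat p(K)-\hat q(K)\ge\lambda T/32-O(T^{3/2})$. Fix $T$ so small that this is at least $\lambda T/40$ and that $|p|,|q|\ge3/4$.

A $\zeta$-good population differs from one of this form in at most $2\zeta N$ copies. Let $K$ now consist of all descendants of the founder of its second locus. This is one side of an edge of the genealogy. Adding or removing one copy changes a sample with probability $O(1/N)$, so each of $p(K)$, $q(K)$, $|p|$, $|q|$ changes by $O(\zeta)$. Fix $\zeta$ so small that every $\zeta$-good population satisfies
$$\hat p(K)-\hat q(K)\ge\delta:=\lambda T/50,\qquad |p|,|q|\ge1/2 .$$

Choose $\tau$ and $c_0$ by Lemma 8. By Corollary 1(ii), the difference (5) is at least $c_0\delta^4/128$. This bound does not depend on $\varepsilon$ or $N$. By Lemma 9, the theorem holds with $\eta=c_0\delta^4/256$ once $\varepsilon$ is small enough. ∎

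## 6 General neutral models

We finally ask how far the consistency of ASTRAL-multi follows from neutrality alone.

A *neutral model* starts with one copy and performs finitely many steps on each edge of $S$. A step gives each current copy $u$ a bounded random number $k_u$ of children. Their joint law may depend on the whole ancestral history. We require only that $E[k_u\mid\text{past}]=\kappa$ for all $u$, where $\kappa>0$ is a constant of the step. At a speciation, each copy gives one child to each daughter species, and the two species then evolve conditionally independently. The resolved genealogy of the final copies is the gene tree.

We say that the model has *index at most $\omega$* if, at every step and for every partition of the current copies into blocks $K$,
$$\operatorname{Var}\Bigl(\sum_uk_u\Bigr)\ \le\ \omega\sum_K\operatorname{Var}\Bigl(\sum_{u\in K}k_u\Bigr).$$
All variances are conditional on the past.

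**Theorem 4.** *Suppose that $S$ displays $AB|CD$.*

*(i) In every neutral model, $E\,n(AC|BD)=E\,n(AD|BC)$. The mean $E\,n(AB|CD)$ is strictly larger if the four species form a balanced tree, or if the index is at most 3. In particular, ASTRAL-multi is consistent under every neutral model of index at most 3.*

*(ii) For every $\omega>3$, there is a neutral model of index at most $\omega$ on the four-species caterpillar under which ASTRAL-multi is inconsistent.*

*Proof.* (i) The proof of Lemma 2 applies, with different positive constants. It gives the equality and reduces the rest to showing that $\Delta>0$.

In the balanced case, $\Delta$ is a positive multiple of the mean of $\sum h(u,v;w,z)$, taken over $u,v\in U_{t_{AB}}$ and $w,z\in U_{t_{CD}}$. These are disjoint sets of leaves of the genealogy built so far. By Corollary 1(i), the sum is positive whenever both sets are nonempty, which has positive probability.

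In the caterpillar case, let $W$ be the set of children given to $C$ at $t_{ABC}$. Along the edge to $t_{AB}$, with current copy set $U$, put
$$F=\sum_{u,v\in U}\ \sum_{w\in W,\ z\in X_D}h(u,v;w,z).$$
Then $\Delta$ is a positive multiple of the final value of $EF$.

Just after the speciation, $F=|W||X_D|$. Indeed, on the parents the sum vanishes by (H1), and passing to the children changes only the triples with a common parent, from 0 to 1. This initial value has positive mean. Each later step gives
$$E'F'=\kappa^2F+\sum_{w,z}\ \sum_{u,v\in U}\operatorname{Cov}(k_u,k_v)\,h(u,v;w,z).\tag{6}$$

Fix $w$ and $z$, omit the descendants of $W$, and resolve the genealogy, using (H4). In the resolved tree, $h(u,v;w,z)$ is $1$ if $u,v$ share a block of $\mathcal B(w,z)$, and is $-\frac12$ otherwise. So the inner sum in (6) is an average of expressions
$$\frac32\sum_K\operatorname{Var}\Bigl(\sum_{u\in K\cap U}k_u\Bigr)-\frac12\operatorname{Var}\Bigl(\sum_{u\in U}k_u\Bigr).$$
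These are nonnegative when the index is at most 3.

(ii) Choose $\nu\in(2/3,1]$ with $1+3\nu\le\omega$, and integers $n\ge7$ and $m\ge2$. Every copy has exactly one child, except in the following steps.

On the edge to $t_{ABC}$, perform $n-1$ steps, in each of which one uniformly chosen copy has two children. These steps are neutral, and their total number of children is not random. With some probability $\pi_n>0$, each of the first four splits below the root of the resulting tree cuts off a single leaf. In that event, call these four leaves *special*. The other $n-4$ leaves form a clade.

On the edge to $t_{AB}$, perform one step. Each special copy has $m$ children with probability $1/m$, and none otherwise. With probability $\nu$ the four outcomes are identical, and otherwise they are independent. Each has mean 1 and variance $m-1$, and any two have covariance $\nu(m-1)$. The variance of the total is $(4+12\nu)(m-1)$, while the block variances sum to at least $4(m-1)$. So the index is at most $1+3\nu$.

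If $w$ descends from the large clade, the special copies lie in four different blocks. The inner sum in (6) is then $(4-6\nu)(m-1)$. For the other four choices of $w$, it is at most $16(m-1)$. Therefore
$$\Delta\ \le\ n+\pi_n(m-1)\bigl((n-4)(4-6\nu)+64\bigr).$$
Since $\nu>2/3$, this is negative if we first take $n$ large and then take $m$ large. ∎

**Remark.** Several familiar mechanisms satisfy the condition in (i).

- Steps whose offspring numbers are pairwise nonpositively correlated have index at most 1. This includes whole-genome duplication with independent retention.
- Unbiased gene conversion between existing copies keeps the total number fixed, so it has index 0.
- Recombination under any genetic map is a step with all $k_u=1$.
- Wright–Fisher reproduction has index at most 3 if every cluster has at most three loci.

For the last claim, note that variances add over offspring and clusters. Within one cluster, let $y_K$ be the difference between the numbers of copies from block $K$ in two independent random parents. The $y_K$ are integers and $|\sum_Ky_K|\le3$. Hence $(\sum_Ky_K)^2\le3\sum_Ky_K^2$, and taking expectations gives the bound.

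## References

[1] E. S. Allman, J. H. Degnan and J. A. Rhodes. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *J. Math. Biol.* 62:833–862, 2011.

[2] W. Bergsma and A. Dassios. A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli* 20:1006–1028, 2014.

[3] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[4] J. Felsenstein. Cases in which parsimony or compatibility methods will be positively misleading. *Syst. Zool.* 27:401–410, 1978.

[5] S. Grünewald and L. Huang. Bergsma–Dassios sign covariance characterises independence for arbitrary real-valued bivariate laws. arXiv:2608.30331, 2026.

[6] M. Hill, B. Legried and S. Roch. Species tree estimation under joint modeling of coalescence and duplication: sample complexity of quartet methods. *Ann. Appl. Probab.* 32:4681–4705, 2022.

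[7] B. Legried, E. K. Molloy, T. Warnow and S. Roch. Polynomial-time statistical estimation of species trees under gene duplication and loss. *J. Comput. Biol.* 28:452–468, 2021.

[8] E. L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* 22:165–179, 1951.

[9] Q. Li, Y.-B. Chan, N. Galtier and C. Scornavacca. The effect of copy number hemiplasy on gene family evolution. *Syst. Biol.* 73, 2024.

[10] Q. Li, C. Scornavacca, N. Galtier and Y.-B. Chan. The multilocus multispecies coalescent: a flexible new model of gene family evolution. *Syst. Biol.* 70:822–837, 2021.

[11] A. Markin and O. Eulenstein. Quartet-based inference methods are statistically consistent under the unified duplication-loss-coalescence model. arXiv:2004.04299, 2020. Journal version in *Bioinformatics* 37, 2021.

[12] S. Mirarab, R. Reaz, M. S. Bayzid, T. Zimmermann, M. S. Swenson and T. Warnow. ASTRAL: genome-scale coalescent-based species tree estimation. *Bioinformatics* 30:i541–i548, 2014.

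[13] L. Pachter. The maximum quartet distance between phylogenetic trees. arXiv:2608.03542, 2026.

[14] M. Rabiee, E. Sayyari and S. Mirarab. Multi-allele species reconstruction using ASTRAL. *Mol. Phylogenet. Evol.* 130:286–296, 2019.

[15] M. D. Rasmussen and M. Kellis. Unified modeling of gene duplication, loss, and coalescence using a locus tree. *Genome Res.* 22:755–765, 2012.

[16] Z. Yan, M. L. Smith, P. Du, M. W. Hahn and L. Nakhleh. Species tree inference methods intended to deal with incomplete lineage sorting are robust to the presence of paralogs. *Syst. Biol.* 71:367–381, 2022.
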